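# On the exact error threshold for training neural networks that can fit their data

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an average of $n$ step nodes fits a set of $M$ data points exactly. How small a root mean squared error can an efficient training algorithm guarantee? We show that the promise of a perfect fit is worth exactly one node. A linear program trains one node, the others are replaced by a constant, and the error is at most $(n-1)/2n$. Improving this by any fixed amount is NP-hard under randomized reductions. It remains so if the algorithm may use $M^{1-\epsilon}$ step nodes followed by arbitrary further layers, although $M$ nodes give error zero. We also find the exact thresholds for proper training, for sigmoid nodes, for the misclassification ratio, and for every fixed output gate.

## 1 Introduction

A data set consists of $M$ points $(X,Y)$ with $X\in\mathbb Q^d$ and $Y\in\mathbb Q$. The error of a function $f$ on it is
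$$\|E_f\|=\Big(\frac1M\sum (f(X)-Y)^2\Big)^{1/2}.$$
Vu [17] studied the problem of making this error small in three classes of networks:

- $\mathcal F_n=\{\frac1n\sum_{i=1}^n \mathrm{step}(a_ix-b_i)\}$
- $\mathcal F'_n=\{\sum_{i=1}^n c_i\,\mathrm{step}(a_ix-b_i)\}$
- $\mathcal G_n=\{\sum_{i=1}^n c_i\,\phi_i(a_ix-b_i)\}$

Here $\mathrm{step}$ is the indicator of the positive reals, and the $\phi_i$ are fixed continuous nondecreasing functions with limits $0$ and $1$. The $c_i$ are positive, and we fix the scale by requiring $\sum c_i=1$.

Vu showed that it is NP-hard to come within a certain small distance of the best possible error. The data set in his proof for $\mathcal F_2$ has a special feature: its best possible error is zero. Call a data set *perfect* for a class $\mathcal F$ if $\inf_{f\in\mathcal F}\|E_f\|=0$. For the classes above, the labels of such a set lie in $[0,1]$, so the constant $1/2$ has error at most $1/2$.

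**Question 1.** *How far below $1/2$ can an efficient algorithm go on perfect data?*

**Question 2.** *Can it go further if it may use many more nodes than the data require?*

We call a task *hard* if no randomized polynomial algorithm performs it, unless NP = RP.

**Definition.** *A number $\tau$ is the perfect-fit threshold of $\mathcal F$ if, for every $\epsilon>0$, a polynomial algorithm finds $f\in\mathcal F$ with $\|E_f\|\le\tau+\epsilon$ on every perfect data set, while achieving $\tau-\epsilon$ is hard.*

We also treat networks $\Gamma(\mathrm{step}(a_1x-b_1),\dots,\mathrm{step}(a_nx-b_n))$ with an arbitrary fixed output gate $\Gamma:\{0,1\}^n\to\mathbb Q$. Denote their class by $\mathcal F_\Gamma$. Two values $y,y'$ of $\Gamma$ are *separated* if there is an $i$ such that $\sigma_i\ne\sigma'_i$ whenever $\Gamma(\sigma)=y$ and $\Gamma(\sigma')=y'$. Put
$$\tau(\Gamma)=\tfrac12\max\{|y-y'| : y,y' \text{ are values of }\Gamma\text{ that are not separated}\}.$$

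**Main Theorem.** *Fix $n\ge2$ and $\epsilon>0$.*

*(i) The perfect-fit threshold of $\mathcal F'_n$ and of $\mathcal G_n$ is $\frac{n-1}{2n}$. That of $\mathcal F_n$ is*
$$\frac{n-1}{2n}\ \text{ for odd } n,\qquad \frac{\sqrt{(n-1)^2+1}}{2n}\ \text{ for even } n.$$

*(ii) On data perfect for $\mathcal F_n$, with $d\le M^\epsilon$, error $\frac{n-1}{2n}-\epsilon$ is hard to achieve even with an arbitrary function of $M^{1-\epsilon}$ step nodes. The same holds for positive combinations of $M^{1-\epsilon}$ nodes with nonnegative nondecreasing activations.*

*(iii) On data perfect for $\mathcal F_n$, a polynomial algorithm finds $f\in\mathcal F_n$ with $f(X)=Y$ on at least a fraction $1/n$ of the points. The fraction $1/n+\epsilon$ is hard to achieve, even with a function of $M^{1-\epsilon}$ step nodes.*

*(iv) On data perfect for $\mathcal F_\Gamma$, a polynomial algorithm achieves error $\tau(\Gamma)$ with a function of at most $4^n$ step nodes. If $\epsilon<\tau(\Gamma)$, error $\tau(\Gamma)-\epsilon$ is hard to achieve, even with a function of $M^{1-\epsilon}$ step nodes.*

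For example, the thresholds of $\mathcal F_2$ and $\mathcal F_3$ are $1/\sqrt8$ and $1/3$, so three nodes are slightly easier than two. The exponent in $M^{1-\epsilon}$ cannot be raised to $1$: fewer than $M$ parallel hyperplanes separate all distinct inputs, and then any perfect data set can be memorized.

The idea of the lower bound is as follows. The data come in small bundles of nearby points with different labels. On each bundle one of the $n$ nodes keeps a fixed value, and the other $n-1$ nodes produce the labels. The fixed node can absorb enormous noise of the right sign. Which node is fixed depends on a hidden satisfying assignment of a formula, and weights built from that assignment meet the noise at this node only. If the formula is unsatisfiable, every linear form that is sensitive to the labels meets the noise on almost every bundle.

Section 2 compares the theorem with earlier results. Section 3 states the NP-hard problems we use, one of which is new. Section 4 derives the Main Theorem from the new problem, and Section 5 proves its hardness. Section 6 contains remarks and open questions.

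There is also a consequence for learning. Running a learner on the uniform distribution over the data in (ii) shows that distribution-free learning of $\mathcal F_n$ to error $\frac{n-1}{2n}-\epsilon$ is hard, for hypotheses whose first layer consists of any fixed polynomial number $d^C$ of step nodes.

**Notation.** We write $[n]=\{1,\dots,n\}$. The *degree* of a map from $\{\pm1\}^K$ to a finite set is the largest degree of the indicator of one of its level sets, written as a multilinear polynomial.

## 2 Previous works

Blum and Rivest [5] proved that exact training of a network with two hidden step nodes is NP-hard. For squared error, Vu [17] obtained small absolute constants for two nodes. For more nodes his bounds decrease with both $n$ and $d$, for instance as $n^{-3/2}d^{-1/2}$ in $\mathcal F_n$, and he asked for their true order. Bartlett and Ben-David [3] obtained dimension-free bounds for networks with a threshold or sigmoid output node. These still tend to zero as $n$ grows. For ReLU networks, see Goel, Klivans, Manurangsi and Reichman [11].

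Optimal constants are known for noisy data. If a half space fits almost all of a set of Boolean labels, it is NP-hard to find a half space that beats random guessing [9, 12]. Bhattacharyya, Ghoshal and Saket [4] extended this to functions of constantly many polynomial thresholds. These results do not answer Question 1, because their data are not perfect. Our algorithm shows that their conclusion fails for perfect data.

The closest work is that of Khot and Saket [13]. They proved that an intersection of two half spaces is hard to learn weakly with any function of a constant number of half spaces. Ghoshal and Saket [10] proved the same for two-term DNF formulas. For $n=2$ and constant width, our lower bound is close to these results. For larger $n$ it must control the exact number of active nodes at every point, and for every $n$ it allows width $M^{1-\epsilon}$ in place of a constant. The cryptographic lower bounds of [7, 14] allow arbitrary hypotheses, but need a growing number of nodes.

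Several of our tools are borrowed. Nearby points with different labels, and the passage to a quotient by linear constraints, appear in [13]. Large noise hides a small signal in [4]. Decoding a sparse signed solution into lists goes back to [2], and amplification by random tuples to [18]. The four-variable function in Lemma 5.1 is due to Ambainis [1], and the certificates of its iterates were studied in [16].

## 3 Two NP-hard problems

We start from the low-error PCP theorem of Dinur, Fischer, Kindler, Raz and Safra, in the following form.

**Theorem 3.1** ([8]). *There are constants $q$ and $0<\alpha\le1$ and a polynomial algorithm that turns a Boolean formula into a system of $N$ constraints. Each constraint involves at most $q$ variables over an alphabet $\Sigma$, where $\log|\Sigma|=\Theta(\sqrt{\log N})$. If the formula is satisfiable, so is the system. Otherwise no assignment satisfies more than a fraction $|\Sigma|^{-\alpha}$ of the constraints.*

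By padding, we assume that $N$ is sufficiently large and at least the length of the formula, and that $|\Sigma|$ is a power of two.

**Definition.** *Let $\mathcal Y$ be a finite set. A* scheme *assigns a pattern $\sigma(\theta,y)\in\{0,1\}^n$ to each type $\theta\in[n]$ and each $y\in\mathcal Y$, so that for every $i$ the bit $\sigma_i(i,y)$ does not depend on $y$.*

*A* bundle *is a family of points $(X^y)_{y\in\mathcal Y}$. A list of $n$ step nodes* realizes *the scheme on the bundle if, for some type $\theta$, its outputs at $X^y$ form the pattern $\sigma(\theta,y)$ for every $y$. A half space* cuts *the bundle if it contains some but not all of its points.*

**Theorem 3.2.** *Fix a scheme and $\delta>0$. A randomized polynomial algorithm turns a Boolean formula into $m$ bundles in $\mathbb Z^d$, where $m$ is at least the length of the formula and $d\le m^\delta$, with the following properties.*

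*(a) If the formula is satisfiable, some list of $n$ step nodes realizes the scheme on all the bundles.*

*(b) Otherwise, with probability at least $2/3$, no half space cuts more than $m^\delta$ bundles.*

## 4 Proof of the Main Theorem

### 4.1 The algorithms

Let $h$ be the node of largest weight in a network $f$ from one of the three classes. Its weight is at least $1/n$, so $f\ge h/n$ and $1-f\ge(1-h)/n$. If $f$ fits the data exactly, then at every data point
$$0\le nY-h(X)\le n-1. \tag{1}$$
The algorithms look for any single node that satisfies (1).

**Step nodes.** Only finitely many dichotomies of the data exist. By compactness, perfect data therefore have an exact fit with nonnegative weights summing to one. Condition (1) says that $h(X)=1$ when $Y>1-1/n$, and $h(X)=0$ when $Y<1/n$. Linear programming finds such a node. We shift its hyperplane off the data, so that $1-h$ also agrees with a step node on the data.

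For $\mathcal F'_n$, output
$$\frac{n+1}{2n}\,h+\frac{n-1}{2n}\,(1-h)=\frac hn+\frac{n-1}{2n},$$
splitting one node into copies to get $n$ nodes. By (1), the error at every point is at most $\frac{n-1}{2n}$.

For $\mathcal F_n$, the residual $R=nY-h(X)$ lies in $\{0,\dots,n-1\}$. Using constant nodes, form the networks $f_s=(h+s)/n\in\mathcal F_n$ for $s=0,\dots,n-1$. Each data point is fitted by exactly one of them, which gives the algorithm in (iii).

For odd $n$, the choice $s=(n-1)/2$ gives the bound in (i). For even $n$, take the better of $s=n/2-1$ and $s=n/2$. At each point, the mean of their two squared errors is
$$\frac1{n^2}\Big[\Big(R-\frac{n-1}2\Big)^2+\frac14\Big]\le\frac{(n-1)^2+1}{4n^2}.$$

**Sigmoid nodes.** Fix an integer $L\ge3/\epsilon$. For each $\phi$ among the $\phi_i$, fix rationals $t_1,\dots,t_{L-1}$ with $|\phi(t_l)-l/L|<1/L$. Consider the linear program in $(a,b)$ that requires, at every data point,
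$$aX-b\ge t_l\ \text{ if } \tfrac{l+2}L\le nY-n+1,\qquad aX-b\le t_l\ \text{ if } \tfrac{l-2}L\ge nY.$$
Some network fits every point to within $1/(nL)$. Its heaviest node satisfies (1) to within $1/L$, so it solves one of these programs. Conversely, by monotonicity, any solution gives a node $h$ that satisfies (1) to within $4/L$.

Make each of the other nodes a constant within $1/L$ of $1/2$, and use equal weights. The error at every point is at most $\frac{n-1}{2n}+\frac3L$.

**A general gate.** For each separated pair $y,y'$, some hyperplane separates the data labelled $y$ from the data labelled $y'$. Find one by linear programming. At an input $x$, say that a value *survives* if $x$ is on its side of every such hyperplane involving that value.

At a data point the true label survives, and no two survivors are separated. The midpoint of the smallest and largest survivors is therefore within $\tau(\Gamma)$ of the label. (Where nothing survives, output $0$.)

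### 4.2 The lower bounds

Apply Theorem 3.2 with $\delta=\epsilon/2$ to a scheme with $\mathcal Y\subset\mathbb Q$, and give each point $X^y$ the label $y$. Then $M=|\mathcal Y|m$. In each scheme below, the output gate maps $\sigma(\theta,y)$ to $y$, so the data are perfect in case (a).

Call a network *blind* if no half space parallel to one of its first-layer nodes cuts more than $m^\delta$ bundles. This can be checked in polynomial time. In case (b), with probability at least $2/3$, every network is blind. We will show that blind networks cannot reach the stated accuracy. An algorithm reaching it would thus put SAT in BPP, which implies NP = RP.

A blind function of $M^{1-\epsilon}$ step nodes is constant on all but $M^{1-\epsilon}m^\delta=o(m)$ bundles. If it takes the value $v$ on a bundle with two labels $y,y'$, its mean squared error there is
$$\Big(v-\frac{y+y'}2\Big)^2+\Big(\frac{y-y'}2\Big)^2. \tag{2}$$

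**Parts (i) and (ii).** Let $\mathcal Y=\{0,\frac{n-1}n\}$. For the label $0$ all nodes are off. For the other label all nodes except node $\theta$ are on. In case (a) the data are perfect for $\mathcal F_n$, and hence for $\mathcal F'_n$. Shifting the hyperplanes off the data and scaling up the weights shows that they are also perfect for $\mathcal G_n$.

By (2), a blind function of step nodes has error at least $\frac{n-1}{2n}-o(1)$. In $\mathcal F_n$ the value $v$ is a multiple of $1/n$. For even $n$ the first term of (2) is then at least $1/(4n^2)$, which gives the larger threshold.

Now let $f=\sum_{i\le W}c_i\phi_i(a_ix-b_i)$ be blind, with $W\le M^{1-\epsilon}$, positive $c_i$, and nonnegative nondecreasing $\phi_i$. Put $f_i=\min(1,c_i\phi_i(a_ix-b_i))$. The function $\bar f=\min(1,f)=\min(1,\sum f_i)$ has no larger error than $f$. For a bundle $(X,X')$,
$$|f_i(X)-f_i(X')|=\int_0^1 \mathbf 1\big[\{f_i>t\}\text{ cuts the bundle}\big]\,dt.$$
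Each set $\{f_i>t\}$ is empty, the whole space, or a half space parallel to node $i$. So the average of $|\bar f(X)-\bar f(X')|$ over the bundles is at most $Wm^{\delta-1}=o(1)$. The mean absolute error of $\bar f$ is therefore at least $\frac{n-1}{2n}-o(1)$, and so is $\|E_f\|$. This completes (ii) and covers $\mathcal G_n$.

**Part (iii).** Let $\mathcal Y=\{0,\frac1n,\dots,\frac{n-1}n\}$. In $\sigma(\theta,y)$, switch node $\theta$ off and exactly $ny$ other nodes on. A function that is constant on a bundle fits at most one of its $n$ points.

**Part (iv).** Let $\mathcal Y=\{y,y'\}$ attain the maximum in $\tau(\Gamma)$. These values are not separated, so for each $\theta$ there are patterns with outputs $y$ and $y'$ that agree at node $\theta$. These patterns form a scheme, and (2) gives the bound. Q.E.D.

## 5 Proof of Theorem 3.2

### 5.1 A selector of low degree

The type of a bundle will be chosen by a function that has low degree, yet can still be steered to any value after many of its inputs are fixed. The degree determines the dimension, and the number of inputs that may be fixed determines the probability of a cut.

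**Lemma 5.1.** *Let $j\ge1$, $K=n4^j$ and $k=nj2^j$. There is a map $G:\{\pm1\}^K\to[n]$ of degree at most $k$ with the following property. For every $i\in[n]$ and every $J\subset[K]$ with $|J|<3^j$, some map $\rho:\{\pm1\}^J\to\{\pm1\}^{[K]\setminus J}$ of degree at most $k$ satisfies $G(\beta,\rho(\beta))=i$ for all $\beta$.*

*Proof.* Let
$$S(x)=x_2\frac{x_1+x_3}2+x_4\frac{x_3-x_1}2=x_1\frac{x_2-x_4}2+x_3\frac{x_2+x_4}2 .$$
This function takes values $\pm1$. Fixing two inputs never makes it constant. For the pairs $\{1,3\}$ and $\{2,4\}$ this is visible in the two formulas. For any other pair, the product of the two free inputs keeps a nonzero coefficient.

Let $S_0$ be a single variable, and let $S_j$ be $S$ applied to four disjoint copies of $S_{j-1}$. Its degree is at most $2^j$. We show by induction that if $|J|<3^j$, either value of $S_j$ can be forced by a map $\rho$ of degree at most $j2^j$. For $j=0$ the set $J$ is empty and this is clear.

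For $j\ge1$, at least two of the four copies contain fewer than $3^{j-1}$ elements of $J$. Choose two such copies and call them light. In the other two, set all inputs outside $J$ to $1$. Their values then have degree at most $2^{j-1}$ in $\beta$. According to these two values, choose values for the light copies that give $S$ the desired output, and force them by induction. The indicator of a level set of the resulting map is a sum of four products, each of degree at most
$$2\cdot2^{j-1}+2(j-1)2^{j-1}=j2^j.$$

Finally, let $G$ be any surjection $\{\pm1\}^n\to[n]$ applied to $n$ disjoint copies of $S_j$, and force each copy separately. Q.E.D.

### 5.2 The construction

Take the system of Theorem 3.1 and write its assignments as bit strings $z$. For a constraint $e$ and an assignment $a$ to its variables, let $[e,a]$ be the indicator of the strings that agree with $a$. For a constant $j$ chosen below, take $K,k,G$ from Lemma 5.1 and put
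$$P=N^K,\qquad m=P^{3^j},\qquad r=\lceil(\log N)^2\rceil .$$

**Blocks.** Let $t$ be the least integer with $|\Sigma|^{\alpha t/2}\ge2P$. Then $|\Sigma|^{qt}\le P^{3q/\alpha}$. Choose $6NP$ *blocks* independently, each consisting of $t$ independent uniformly random constraints. With probability $1-o(1)$ they have the following property.

> (B) If a set $A$ contains at most a fraction $|\Sigma|^{-\alpha/2}$ of the constraints, then at most a fraction $1/P$ of the blocks lie inside $A$.

Indeed, the expected number of blocks inside $A$ is at most $3N$. By the Chernoff bound, their number exceeds $6N$ with probability at most $e^{-N}$. There are at most $2^N$ sets $A$.

**The space.** Let $\mathcal M(u,v)$ be the set of multilinear monomials in the bits of $z$ whose bits are all read by some $u$ blocks together with some $v$ constraints. It includes the monomial $1$. Put
$$\mathcal M_1=\mathcal M(k,0),\qquad \mathcal M_2=\mathcal M(2k,2K),\qquad \mathcal M_3=\mathcal M(3k,2K).$$
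Let $\mathcal L$ be the space of real functions spanned by $\mathcal M_3$. Its dimension is
$$D=|\mathcal M_3|\le(6NP\cdot P^{3q/\alpha})^{3k}\,(N|\Sigma|^q)^{2K}\le P^{Ck},$$
where $C=10+9q/\alpha$. Since $k=nj2^j$, we can fix $j$ so that $Ck\le\frac\delta2\,3^j$. Then $D\le m^{\delta/2}$.

The set $\mathcal M_3$ is closed under taking divisors. By Möbius inversion, a function in $\mathcal L$ with values in $\{0,\pm1\}$ therefore has integer coefficients of absolute value at most $D$.

Let $\mathcal L_0\subset\mathcal L$ be spanned by the products $\mu\,[e,a]$, where $\mu\in\mathcal M(k,2K-2)$ and $a$ violates $e$. Compute an integer matrix $\pi:\mathcal L\to\mathbb R^D$ with kernel $\mathcal L_0$. Call a linear functional on $\mathcal L$ *admissible* if it vanishes on $\mathcal L_0$, or equivalently, if it factors through $\pi$.

**Tests.** A random *test* consists of independent uniform choices $B_1,\dots,B_K$ from the list of blocks, together with independent random tables $\beta_1,\dots,\beta_K$. The table $\beta_u$ gives an independent uniform sign to each assignment of the bits read by $B_u$, and we regard it as a function of $z$. Put
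$$\theta(z)=G(\beta_1(z),\dots,\beta_K(z)),\qquad g_i(z)=\mathbf 1[\theta(z)=i].$$
Since $G$ has degree at most $k$, each $g_i$ is in the span of $\mathcal M_1$.

**Bundles.** Draw a test. For $i\in[n]$ and $\mu\in\mathcal M_2$, draw independent uniform integers $\xi_{i,\mu}\in[m]$, and put $\psi_i=\sum_\mu\xi_{i,\mu}\,\mu$. With $\eta=D^{-2D-2}$ and $T=3nD^2/\eta$, define
$$s_i^y(z)=2\sigma_i(\theta(z),y)-1,\qquad p_i^y=s_i^y\,(1+Tg_i\psi_i).$$
By the definition of a scheme, the sign $\kappa_i=2\sigma_i(i,y)-1$ does not depend on $y$. Hence
$$p_i^y=s_i^y+T\kappa_i\,g_i\psi_i. \tag{3}$$
The first term lies in the span of $\mathcal M_1$. The second lies in $\mathcal L$ and is the same for all $y$. The bundle is
$$X^y=(\pi p_1^y,\dots,\pi p_n^y)\in\mathbb Z^d,\qquad d=nD\le m^\delta .$$
The reduction outputs $m$ independent bundles. As $j$ is constant, it runs in polynomial time.

### 5.3 The satisfiable case

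Evaluation at a satisfying string $z$ is admissible. So for each $i$ there is a linear form on $\mathbb R^d$ whose value at every $X^y$ is $p_i^y(z)$. Since $\psi_i(z)\ge0$, this value has the sign of $s_i^y(z)$. The corresponding step nodes realize the scheme on each bundle, with type $\theta(z)$. This proves (a).

### 5.4 The unsatisfiable case

Assume that the formula is unsatisfiable, and fix blocks satisfying (B).

Let $w$ be admissible, and let $\chi$ be a function in the span of $\mathcal M(k,2K-2)$ with $w(\chi)\ne0$. An assignment $a$ to a constraint $e$ is *available* for $\chi$ if
$$w(\chi\,[e,a]\,[e',a'])\ne0$$
for some constraint $e'$ and assignment $a'$. Call $e$ *poor* for $\chi$ if it has fewer than $r$ available assignments.

**Claim 1.** *At most a fraction $r^q|\Sigma|^{-\alpha}$ of the constraints are poor for $\chi$.*

*Proof.* Call $(e,a)$ live if $w(\chi[e,a])\ne0$. Every constraint has a live assignment, because $\sum_a[e,a]=1$. Live assignments satisfy their constraints, because $w$ is admissible. For each variable $v$, let $L_v$ be the set of values that it receives in live assignments.

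Suppose that $v$ occurs in $e$, and that a live pair $(e',a')$ gives it the value $s$. Since
$$0\ne w(\chi[e',a'])=\sum_a w(\chi[e,a][e',a']),$$
some term is nonzero. Its assignment $a$ is available. It also gives $v$ the value $s$, since otherwise the product would be the zero function. Thus $|L_v|<r$ for every variable of a poor constraint.

Give each variable an independent uniform value from its list. A poor constraint receives one of its live assignments with probability at least $r^{-q}$. The claim follows from Theorem 3.1. Q.E.D.

**Claim 2.** *Let $i\in[n]$, and let $w$ be admissible with $w(\mu_0)\ne0$ for some $\mu_0\in\mathcal M_1$. For a random test,*
$$\Pr\big[w(g_i\mu)=0\text{ for all }\mu\in\mathcal M_2\big]\le(2^K+1)/m .$$

*Proof.* We first reveal $B_1,\dots,B_K$ in order, leaving the tables hidden. We maintain a set $J$, initially empty, and functions $\chi_1,\dots,\chi_r$ with $w(\chi_l)\ne0$, initially all equal to $\mu_0$. Before step $u$, each $\chi_l$ is $\mu_0$ times at most $2(u-1)$ factors of the form $[e,a]$.

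At step $u$, let $A$ be the set of constraints that are poor for at least one $\chi_l$. By Claim 1 its density is at most $r^{q+1}|\Sigma|^{-\alpha}\le|\Sigma|^{-\alpha/2}$.

- If $B_u$ lies inside $A$, add $u$ to $J$. By (B), this has probability at most $1/P$, conditionally on the earlier steps.
- Otherwise choose a constraint $e_u$ of $B_u$ outside $A$. Greedily choose distinct assignments $a_{u,1},\dots,a_{u,r}$ to $e_u$, with $a_{u,l}$ available for $\chi_l$. Replace each $\chi_l$ by a product $\chi_l[e_u,a_{u,l}][e',a']$ on which $w$ is nonzero.

At the end, $\Pr[|J|\ge3^j]\le2^KP^{-3^j}=2^K/m$. Condition on an outcome with $|J|<3^j$, and also on the tables $\beta_u$ with $u\in J$.

Take the map $\rho$ that Lemma 5.1 gives for $i$ and $J$. The indicators of its level sets sum to $1$. So for each $l$ there is a sign vector $c_l$ such that
$$\chi'_l(z)=\chi_l(z)\cdot\mathbf 1\big[\rho\big((\beta_u(z))_{u\in J}\big)=c_l\big]$$
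has $w(\chi'_l)\ne0$. Since $\rho$ has degree at most $k$, the function $\chi'_l$ lies in the span of $\mathcal M_2$. It therefore suffices to show that some $Z_l=w(g_i\chi'_l)$ is very likely to be nonzero.

Write $\beta_u(z)=\sum_b\beta_u(b)\,\mathbf 1[z\text{ agrees with }b]$ and expand $g_i$. This shows that $Z_l$ is a multilinear polynomial of degree at most $k$ in the table entries $\beta_u(b)$, $u\notin J$.

This polynomial is not zero. Indeed, give every entry of each such table $\beta_u$ the value $(c_l)_u$. Then $\theta(z)=i$ wherever $\chi'_l(z)\ne0$, so $Z_l=w(\chi'_l)\neq0$. A nonzero multilinear polynomial of degree at most $k$ is nonzero at a fraction at least $2^{-k}$ of the sign vectors [15].

Moreover, $\chi'_l$ contains the factor $[e_u,a_{u,l}]$ for every $u\notin J$. So $Z_l$ involves only the entries $\beta_u(b)$ in which $b$ extends $a_{u,l}$. These sets of entries are disjoint for different $l$, and the $Z_l$ are independent. They all vanish with probability at most $(1-2^{-k})^r$. This is at most $1/m$, because $k$ is constant and $\log m=O(\log N)$. Q.E.D.

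**Claim 3.** *Every half space cuts a random bundle with probability at most $(2^K+2)/m$.*

*Proof.* The linear form of the half space takes the value $\sum_iw_i(p_i^y)$ at $X^y$, for some admissible $w_1,\dots,w_n$. If all of them vanish on $\mathcal M_1$, then by (3) this value does not depend on $y$, and no bundle is cut.

Otherwise, scale so that the maximum of $|w_i(\mu)|$ over $i\in[n]$ and $\mu\in\mathcal M_1$ is $1$. Fix $i$ and $\mu_0$ attaining it. Call a test *weak* if $|w_i(g_i\mu)|\le\eta$ for all $\mu\in\mathcal M_2$.

Let $\mathcal V$ be spanned by the generators of $\mathcal L_0$ and by the functions $g_i\mu$, $\mu\in\mathcal M_2$, of all weak tests. Suppose that $\mu_0\in\mathcal V$. Then $\mu_0$ is a combination of at most $D$ linearly independent generators, which are integer vectors with entries bounded by $D$. By Cramer's rule the coefficients have absolute value at most $D!\,D^D\le D^{2D}$. This gives the contradiction
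$$1=|w_i(\mu_0)|\le D^{2D+1}\eta<1.$$
Hence some functional vanishes on $\mathcal V$ but not at $\mu_0$. Applying Claim 2 to it shows that a test is weak with probability at most $(2^K+1)/m$.

Now fix a test that is not weak, and $\mu\in\mathcal M_2$ with $|w_i(g_i\mu)|>\eta$. The first terms in (3) contribute at most $nD^2$ in absolute value to the linear form. So a cut requires the common contribution of the second terms to lie in a fixed interval of length $2nD^2$. Changing $\xi_{i,\mu}$ moves this contribution by more than $T\eta=3nD^2$. Given the other random integers, at most one of the $m$ values of $\xi_{i,\mu}$ allows a cut. Q.E.D.

To treat all half spaces at once, we use a consequence of the relative deviation inequality of Vapnik and Chervonenkis [6, Theorem 5.1]. Suppose that a family of events induces at most $\Pi$ subsets on any $2m$ points. Then, with probability at least $0.9$, every event $F$ in the family contains at most $2m\Pr(F)+O(1+\log\Pi)$ of $m$ independent samples.

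Half spaces have VC dimension $d+1$. So for the events of being cut by a half space we may take $\Pi=(2m|\mathcal Y|+1)^{d+1}$. By Claim 3, with probability at least $0.9$, every half space cuts at most
$$2(2^K+2)+O(d\log m)\le m^\delta$$
of the bundles, since $d\le nm^{\delta/2}$. As (B) holds with probability $1-o(1)$, this proves (b). Q.E.D.

## 6 Remarks and open problems

- The gain of $1/(2n)$ disappears if the fit is only nearly perfect in the $l_2$ norm. Take the scheme of part (i) with a large number $n'$ of nodes, and change the upper label to $1$. In case (a) some type occurs in at most $m/n'$ bundles, and the corresponding node alone has error at most $(2n')^{-1/2}$. Yet error $1/2-\epsilon$ is hard by (2). For constant width this conclusion already follows from [4, 10].

- For a linear gate $\Gamma(\sigma)=\sum c_i\sigma_i$ with positive weights summing to one, $\tau(\Gamma)=0$ exactly when the $2^n$ subset sums are distinct. If they are distinct, all pairs of different values are separated. If not, two disjoint nonempty sets have the same sum $y$, and $y$ is not separated from $0$. Also, values that differ by more than $1-c_i$ are separated by node $i$, so $\tau(\Gamma)\le(1-\max c_i)/2$. Equal weights are thus the unique hardest choice.

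- Some restriction on the first layer is necessary in (ii). The sign of the product of the $n$ hidden affine forms gives the parity of $nY$. Linear programming finds a polynomial of degree at most $n$ with the same signs on the data. For even $n$, this parity and the node $h$ confine $R$ to an interval of length $n-2$, which gives error $\frac{n-2}{2n}$. We do not know whether any efficiently computable hypothesis beats $\lfloor (n-1)/2\rfloor/n$ for $n\ge3$.

- Our reduction is randomized, and its inputs have coordinates with polynomially many bits. It remains open to derandomize it, and to find the perfect-fit thresholds when the inputs are Boolean.

## References

[1] A. Ambainis, *Polynomial degree vs. quantum query complexity*, J. Comput. System Sci. 72, 2006.

[2] S. Arora, L. Babai, J. Stern, Z. Sweedyk, *The hardness of approximate optima in lattices, codes, and systems of linear equations*, J. Comput. System Sci. 54, 1997.

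[3] P. Bartlett, S. Ben-David, *Hardness results for neural network approximation problems*, Theoret. Comput. Sci. 284, 2002.

[4] A. Bhattacharyya, S. Ghoshal, R. Saket, *Hardness of learning noisy halfspaces using polynomial thresholds*, COLT 2018; arXiv:1707.01795.

[5] A. Blum, R. Rivest, *Training a 3-node neural network is NP-complete*, Neural Networks 5, 1992.

[6] S. Boucheron, O. Bousquet, G. Lugosi, *Theory of classification: a survey of some recent advances*, ESAIM Probab. Stat. 9, 2005.

[7] A. Daniely, G. Vardi, *From local pseudorandom generators to hardness of learning*, COLT 2021.

[8] I. Dinur, E. Fischer, G. Kindler, R. Raz, S. Safra, *PCP characterizations of NP: toward a polynomially-small error-probability*, Computational Complexity 20, 2011.

[9] V. Feldman, P. Gopalan, S. Khot, A. Ponnuswami, *On agnostic learning of parities, monomials, and halfspaces*, SIAM J. Comput. 39, 2009.

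[10] S. Ghoshal, R. Saket, *Hardness of learning DNFs using halfspaces*, STOC 2021; arXiv:1911.06358.

[11] S. Goel, A. Klivans, P. Manurangsi, D. Reichman, *Tight hardness results for training depth-2 ReLU networks*, ITCS 2021; arXiv:2011.13550.

[12] V. Guruswami, P. Raghavendra, *Hardness of learning halfspaces with noise*, SIAM J. Comput. 39, 2009.

[13] S. Khot, R. Saket, *On the hardness of learning intersections of two halfspaces*, J. Comput. System Sci. 77, 2011.

[14] A. Klivans, A. Sherstov, *Cryptographic hardness for learning intersections of halfspaces*, J. Comput. System Sci. 75, 2009.

[15] N. Nisan, M. Szegedy, *On the degree of Boolean functions as real polynomials*, Computational Complexity 4, 1994.

[16] R. O'Donnell, X. Sun, L.-Y. Tan, J. Wright, Y. Zhao, *A composition theorem for parity kill number*, CCC 2014.

[17] V. H. Vu, *On the infeasibility of training neural networks with small squared errors*, NIPS 1997.

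[18] D. Zuckerman, *On unapproximable versions of NP-complete problems*, SIAM J. Comput. 25, 1996.
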